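# Stochastic Graphical Bandits with Shared Heavy Tails: Side Observations Change the Regret Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic graphical bandits, pulling an arm also reveals the rewards of its neighbors in a feedback graph. For rewards with finite moments of order $1+\epsilon$, known bounds use the graph only to reduce the effective number of arms, and the worst-case regret remains of order $T^{1/(1+\epsilon)}$. We show that the graph also determines the exponent of $T$ when extreme events are shared between arms. To this end, we give the differences between rewards their own moment order $r\in[1+\epsilon,\infty]$, where $r=1+\epsilon$ covers the usual model. We determine the minimax regret up to logarithmic factors for every undirected graph, every horizon and every pair $(\epsilon,r)$. For bounded differences, the rate is $T^{1/2}$ on graphs of diameter at most two, $T^{(3-\epsilon)/(5-\epsilon)}$ on all other connected graphs, and $T^{2/(3+\epsilon)}$ on disconnected graphs. A single elimination algorithm attains these rates without knowing $\epsilon$ or the moment bound of the rewards. The case $r=1+\epsilon$ gives a minimax answer to the lower bound question of Gou, Yi and Zhang [2023].

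## 1 INTRODUCTION

In Multi-Armed Bandits (MAB), a player repeatedly pulls one of $K$ arms and competes with the arm of highest mean. Graphical Bandits (GB) [Mannor and Shamir, 2011, Caron et al., 2012] add a feedback graph, so that a pull also reveals the rewards of adjacent arms. With bounded rewards, the minimax regret for large $T$ drops from $\sqrt{KT}$ to about $\sqrt{\alpha T}$, where $\alpha$ is the *independence number* of the graph.

Motivated by financial markets and social advertising, Gou et al. [2023] study GB with only $(1+\epsilon)$-th moments. Their best bound again replaces $K$ by $\alpha$, and they ask for a lower bound. Its dependence on the gaps is that of heavy-tailed MAB. It corresponds to worst-case regret $T^{1/(1+\epsilon)}$, which is almost linear for small $\epsilon$.

However, extreme events in these applications often affect all arms together, as in a market crash or a surge of traffic. Regret depends only on differences between arms, and these may have much lighter tails than the rewards. Side observations reveal several rewards *of the same round*, so they can expose such differences. This raises a basic question: how much of the cost of heavy tails can a given graph remove?

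In this study, we answer the question for all undirected graphs. Table 1 shows the two extreme cases of our result. Our contributions are as follows:

- We design an elimination algorithm named CARE. It estimates the bulk of the rewards by pulling good arms, and relays only their tails through the graph. Its regret is controlled by an explicit combinatorial quantity.
- We prove a lower bound that matches up to logarithmic factors for every graph, horizon and pair of moment orders. In particular, we obtain the minimax regret in the raw-moment model of Gou et al. [2023].
- We find three classes of graphs with different exponents. With bounded differences, diameter two removes the effect of heavy tails entirely. On other connected graphs, the exponent is $(3-\epsilon)/(5-\epsilon)<3/5$, and $\alpha$ is replaced by a graph parameter that depends on $\epsilon$.

**Table 1:** Minimax regret for large $T$ and $\epsilon<1$, up to logarithmic factors. Here $v$ bounds the $(1+\epsilon)$-th moments, and $\Gamma_\epsilon$ is defined in (10).

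| Reward differences | Graph | Minimax regret |
|---|---|---|
| No extra assumption (Corollary 1) | any | $\alpha^{\frac{\epsilon}{1+\epsilon}}(vT)^{\frac1{1+\epsilon}}$ |
| Bounded (Corollary 3) | diameter $\le2$ | $\sqrt{\alpha T}$ |
| Bounded (Corollary 3) | connected, diameter $\ge3$ | $(v\Gamma_\epsilon)^{\frac2{5-\epsilon}}T^{\frac{3-\epsilon}{5-\epsilon}}$ |
| Bounded (Corollary 3) | $n\ge2$ components | $n^{\frac{1+\epsilon}{3+\epsilon}}(vT)^{\frac2{3+\epsilon}}$ |

## 2 PRELIMINARIES AND RELATED WORK

We state the model first, and then discuss the closest results and the ideas that we borrow.

### 2.1 PROBLEM SETUP AND DEFINITIONS

Let $G=(V,E)$ be a known undirected graph on $K\ge2$ arms. Write $d(i,j)$ for the graph distance, which is infinite between components. Let $B(i,\ell)=\{j:d(i,j)\le\ell\}$ and $N(i)=B(i,1)$.

The reward vectors of the $T$ rounds are independent copies of $X=(X_i)_{i\in V}$, whose coordinates may be dependent. In round $t$, the player pulls $I_t$ and observes the coordinates in $N(I_t)$. With $\mu_i=\mathbb E X_i$ and $\Delta_i=\max_j\mu_j-\mu_i$, the expected regret is $\mathbb E[R_T]=\mathbb E\sum_{t\le T}\Delta_{I_t}$. We write $\Delta_{\min}$ for the second smallest gap, which is zero if the best arm is not unique.

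Let $p=1+\epsilon\in(1,2]$, $r\in[p,\infty]$ and $\sigma\ge1$. The class $\mathcal P(p,r,\sigma)$ consists of the laws with

$$\min_{x\in\mathbb R}\|X_i-x\|_p\le\sigma\quad\text{and}\quad\|X_i-X_j\|_r\le1\qquad(\forall i,j\in V).\tag{1}$$

The first condition covers both raw and central moments. The second fixes the unit of reward and implies $\Delta_i\le1$. For $r=p$, both follow from the usual assumption $\|X_i\|_p\le1/2$. For $r=\infty$, an example is $X_i=Z+Y_i$, where $Z$ is heavy-tailed and the $Y_i\in[0,1]$ depend arbitrarily on $Z$ and on each other.

**Definition 1** *A set $S\subseteq V$ is $\ell$-separated if $d(i,j)>\ell$ for all distinct $i,j\in S$. The $1$-separated sets are the independent sets, and $\alpha$ is their largest size.*

**Definition 2** *The $\ell$-load of $S$ is $m_\ell(S)=\max_{a\in V}|S\cap B(a,\ell)|$.*

We put $q=r/(r-1)$, with $q=1$ if $r=\infty$. We also put $s=\min\{r,2\}$ and $\kappa=s/(s-1)=\max\{q,2\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $r$. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide a power of $\log(2KT)$ depending only on $r$.

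### 2.2 STOCHASTIC GRAPHICAL BANDITS

Caron et al. [2012] obtain bounds based on clique coverings. Buccapatnam et al. [2014] and Cohen et al. [2016] use elimination with dominating and independent sets, and our algorithm follows this phased design. Marinov et al. [2022] show that finite-time and asymptotic optimality can differ.

For bounded adversarial losses, every graph with self-loops has exponent $1/2$ [Alon et al., 2015], and Kocák and Carpentier [2023] determine the regret at all horizons up to logarithms. Independent sets of small load appear in Alon et al. [2015] and Chen et al. [2021]. Our Lemma 2 adapts a sampling argument of the former.

Bounded differences are known in adversarial learning as a bounded *effective range*. One observation per round cannot exploit it [Gerchinovitz and Lattimore, 2016], whereas additional information can [Cesa-Bianchi and Shamir, 2018, Thune and Seldin, 2018, Eldowa et al., 2026]. Adding differences along paths appears in the graph dueling model of Kirschner et al. [2023]. That model belongs to linear partial monitoring, whose nontrivial sublinear rates with finitely many actions are $T^{1/2}$ and $T^{2/3}$. The last two exponents in Table 1 lie strictly between these.

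### 2.3 STOCHASTIC HEAVY-TAILED BANDITS

Bubeck et al. [2013] obtain order-optimal gap-dependent bounds using truncation and median of means, and Agrawal et al. [2021] identify the asymptotic constant. Gou et al. [2023] bring robust estimators to GB. Their elimination algorithm RAAE has a leading term of at most $O(\alpha(v/\Delta_{\min})^{1/\epsilon}\log T)$. All these methods estimate each mean from its marginal law.

Adapting to unknown $(\epsilon,v)$ is costly in general [Genalti et al., 2024, Genalti and Metelli, 2026]. Do and Nguyen [2026] characterize the optimal-arm laws that permit adaptation. Here it is made possible by the joint law instead. We choose clipping levels from a separate sample, as in the trimmed mean of Lugosi and Mendelson [2021].

## 3 MAIN RESULTS

We define the complexity of a graph, give an algorithm that attains it, and then state the matching lower bound. Complete proofs follow the references.

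### 3.1 THE COMPLEXITY OF A FEEDBACK GRAPH

For intuition, let $r=\infty$ and suppose that two good arms at distance three must be compared to accuracy $\Delta$. Clip the rewards at a level exceeded with probability $\eta$.

The clipped rewards have variance about $\sigma^2\eta^{1-2/p}$. They can be sampled *directly*, at regret $\Delta$ per pull. The overshoots of two arms differ by at most one, and only with probability about $\eta$. Their difference can be *relayed* through the intermediate arms, at regret up to one per pull. The total cost is

$$\Delta^{-2}\big(\Delta\sigma^2\eta^{1-2/p}+\eta\big).$$

For $p<2$ and small $\Delta$, the choice $\eta=(\sigma^2\Delta)^{p/2}$ is polynomially better than either method alone.

In general, a relay has length $\ell$ and is shared by $m$ arms. The costs per arm of the two pure methods are

$$c^{\rm dir}=\sigma^2\Delta^{-1-q(2/p-1)},\qquad c^{\rm rel}_{\ell,m}=\frac{\ell^\kappa}{m\Delta^\kappa}.\tag{2}$$

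The cost of combining them is

$$c^{\rm mix}_{\ell,m}=\frac{\ell^2}{m\Delta^2}\times\begin{cases}(m\sigma^2\Delta/\ell^2)^{\lambda},&r>2,\\(\sigma\Delta^{-q/p})^{2-r},&r\le2,\end{cases}\qquad\lambda=\frac{1/2-1/r}{1/p-1/r}.\tag{3}$$

Let $c_{\ell,m}$ be the smallest of these three costs, and let $c_{\infty,m}=c^{\rm dir}$. Define

$$\Psi_1(\Delta)=\Delta^{-\kappa}\max_{S\ne\emptyset\text{ independent}}|S|\min\Big\{\Delta,\frac1{m_1(S)}\Big\},\tag{4}$$

$$\Psi_2(\Delta)=\sup\big\{|S|\,c_{\ell,m_\ell(S)}:\ \ell\in\{2,3,\dots\},\ S\text{ is $\ell$-separated},\ |S|\ge2\big\}.\tag{5}$$

If $G$ has diameter at most two, the set in (5) is empty and we put $\Psi_2=0$. Finally, let $\Psi=\max\{\Psi_1,\Psi_2\}$ and

$$\mathfrak R(T,\Delta_0)=\sup_{\Delta\in(0,1],\ \Delta\ge\Delta_0}\min\{T\Delta,\Psi(\Delta)\}.\tag{6}$$

### 3.2 CLIP-AND-RELAY ELIMINATION WITH FEEDBACK GRAPH

Clip-And-Relay Elimination (CARE) runs in phases. Each phase has a resolution $\Delta$, an accuracy $\xi<\Delta$ and a set $A$ of active arms. We give a pull the *price* $\Delta$ if the arm is active, and the price $1$ otherwise. All estimates are Medians of Means (MoM) with an odd number $k$ of blocks. They satisfy the following standard bound [cf. Bubeck et al., 2013].

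**Proposition 1** *Let $\|Y-\mathbb EY\|_\beta\le w$ with $\beta\in(1,2]$. The median of $k$ averages, each of $\lceil(8w/\xi)^{\beta/(\beta-1)}\rceil$ independent copies of $Y$, is within $\xi$ of $\mathbb EY$ with probability at least $1-e^{-k/8}$.*

**Pilot.** Let $\eta_0$ be the largest power of two with $10\eta_0\le\xi^q$. For each level $\eta\in\{1,1/2,\dots,\eta_0\}$, draw $k$ blocks of $1/\eta$ rewards from one active arm. Form the interval from the median of the block minima to the median of the block maxima, and extend it by $\eta^{-1/r}$ on each side. Let $J_\eta$ be the convex hull of these intervals over the levels $\eta'\ge\eta$.

Let $\phi_\eta$ be the projection onto $J_\eta$, let $\psi_\eta(x)=x-\phi_\eta(x)$, and let $W_\eta=10\sum_{\eta'\ge\eta}\eta'|J_{\eta'}|^2$.

**Proposition 2** *With probability at least $1-3e^{-k/8}\log_2(2/\eta_0)$, the following hold for a fresh vector $X$, all levels $\eta$ and all $i,j\in V$:*

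*(a) $\mathbb P(X_i\notin J_\eta)\le5\eta$ and $|J_\eta|\le10\sigma\eta^{-1/p}$;*

*(b) $\operatorname{Var}\phi_\eta(X_i)\le W_\eta\le10^3\sigma^2\eta^{1-2/p}\log_2(2/\eta)$;*

*(c) $\|\psi_\eta(X_i)-\psi_\eta(X_j)\|_\beta\le(10\eta)^{1/\beta-1/r}$ for $1\le\beta\le r$.*

**Tasks.** A *task* asks for all differences of means among $m$ target arms, each lying in the neighborhood of an active arm. There are two kinds.

- A *hub task* has all targets in one set $N(a)$. Its length is $\ell=1$, and a *sweep* is one pull of $a$.
- A *path task* has two active targets, and its length $\ell\le\infty$ is their distance. If $\ell<\infty$, fix a shortest path $x_0,\dots,x_\ell$ between them. A sweep pulls $x_0,\dots,x_{\ell-1}$ once each.

For a function $f$ and targets $z,z'$, a sweep gives an unbiased sample of $\mathbb Ef(X_z)-\mathbb Ef(X_{z'})$. For a hub, this sample is $f(X_z)-f(X_{z'})$. For a path, it is the sum of the terms $f(X_{x_j})-f(X_{x_{j+1}})$, each observed in its own round.

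*Relaying $f$* means applying MoM to these samples, with accuracy $\xi$. The sample size is computed from a bound $\|f(X_i)-f(X_j)\|_\beta\le w$. *Sampling $\phi_\eta$* means estimating $\mathbb E\phi_\eta(X_z)$ for each target to accuracy $\xi/2$, by pulling active arms and using the variance bound $W_\eta$.

Each task uses the cheapest of the following plans. Only the first is available if $\ell=\infty$.

1. Sample $\phi_{\eta_0}$.
2. Relay the identity, with $(\beta,w)=(s,1)$.
3. If $r\le2$, relay $\phi_{\eta_0}$, with $(\beta,w)=(2,|J_{\eta_0}|^{1-r/2})$.
4. If $r>2$, choose a level $\eta$, sample $\phi_\eta$ and relay $\psi_\eta$, with $(\beta,w)=(2,(10\eta)^{1/2-1/r})$. Add the two estimates.

The prices of all plans can be computed from the pilot, without knowing $p$ or $\sigma$.

---

**Algorithm 1** CARE

**Input:** graph $G$, horizon $T$, order $r$.

**Initialize:** $A\leftarrow V$, $\Delta\leftarrow1/2$, $\Lambda\leftarrow\lceil\log_2K\rceil+1$, and an odd $k\asymp\log(2KT)$ with a sufficiently large constant.

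**While** $|A|>1$ and rounds remain:

1. *Pilot.* Set $\xi=\Delta/(36\Lambda)$ and run the pilot.
2. *Cover.* Build $U$ with $A\subseteq\bigcup_{a\in U}N(a)$, by repeatedly adding an arm of least price per newly covered active arm. Fix $\rho(a)\in A\cap N(a)$ for each $a\in U$. Take a maximal $2$-separated set $S_1\subseteq A$. Schedule $k\lceil(16/\xi)^\kappa\rceil$ pulls of each arm in $U\cup\rho(U)\cup S_1$, to estimate all differences within its neighborhood by MoM.
3. *Hubs.* Start with $R=S_1$. While $R\neq\emptyset$, choose $a\in V$ maximizing the size of $F=R\cap B(a,2)$. Fix $z_u\in N(u)\cap N(a)$ for each $u\in F$, and schedule a hub task on these targets if $|F|\ge2$. Name one arm of $F$ its leader, and remove $F$ from $R$.
4. *Paths.* Let $L_1$ be the set of leaders. For $2\le h\le\Lambda$, let $L_h$ be a maximal $2^h$-separated subset of $L_{h-1}$. Choose $L_{\Lambda+1}=\{o\}\subseteq L_\Lambda$. For $1\le h\le\Lambda$, schedule a path task from each arm of $L_h\setminus L_{h+1}$ to a nearest arm of $L_{h+1}$.
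5. *Budget.* Let $\Pi$ be the total price of the pilot and the scheduled pulls. If $\Pi>T\Delta$, play one active arm until round $T$.
6. *Elimination.* Otherwise make the scheduled pulls, and form estimates $\widehat\theta_i$ of $\mu_i-\mu_o$ as described below. Keep the arms $i\in A$ with $\widehat\theta_i\ge\max_{j\in A}\widehat\theta_j-\Delta/2$, and halve $\Delta$.

Play the remaining arm until round $T$.

---

To form $\widehat\theta_i$, choose $a\in U$ with $i\in N(a)$. By maximality of $S_1$, there are $u\in S_1$ and $z\in N(\rho(a))\cap N(u)$. Let $u'$ be the leader of the group containing $u$. Then

$$\begin{aligned}\mu_i-\mu_{u'}={}&(\mu_i-\mu_{\rho(a)})+(\mu_{\rho(a)}-\mu_z)+(\mu_z-\mu_u)\\&+(\mu_u-\mu_{z_u})+(\mu_{z_u}-\mu_{z_{u'}})+(\mu_{z_{u'}}-\mu_{u'}).\end{aligned}\tag{7}$$

The fifth term is zero or is estimated by a hub task. The other five are estimated in Step 2. At most $\Lambda$ path tasks lead from $u'$ to $o$, and $\widehat\theta_i$ is the sum of all these estimates.

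**Theorem 1** *For every $G$, $T$ and $r$, simultaneously for all $p\in(1,\min\{r,2\}]$, all $\sigma\ge1$ and all laws in $\mathcal P(p,r,\sigma)$, CARE satisfies*

$$\mathbb E[R_T]=\widetilde O\big(\mathfrak R(T,\Delta_{\min})\big).\tag{8}$$

**Remark.** The theorem gives both the worst-case bound $\widetilde O(\mathfrak R(T,0))$ and the gap-dependent bound $\widetilde O(\Psi(\Delta_{\min}))$. On graphs of diameter at most two, neither depends on $\epsilon$ or $\sigma$.

### 3.3 LOWER BOUND AND MINIMAX RATES

**Theorem 2** *There is $\delta_r>0$, depending only on $r$, with the following property. For all $G,T,p,\sigma$, all $\Delta_0\in[0,\delta_r]$ and every policy, some law in $\mathcal P(p,r,\sigma)$ has $\Delta_{\min}\ge\Delta_0$ and*

$$\mathbb E[R_T]\gtrsim\mathfrak R(T,\Delta_0).\tag{9}$$

*Hence the minimax regret over $\mathcal P(p,r,\sigma)$ is $\widetilde\Theta(\mathfrak R(T,0))$.*

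**Remark.** The policy may know all parameters. The hard laws satisfy $\|X_i\|_p\le\sigma/2$, so the bound holds for raw and central moments alike.

The first consequence needs no assumption on differences.

**Corollary 1** *Over all laws with $\mathbb E|X_i|^{1+\epsilon}\le v$, the minimax regret at every horizon is*

$$\widetilde\Theta\Big(v^{\frac1{1+\epsilon}}\max_{S\neq\emptyset\text{ independent}}\min\Big\{T,\ |S|^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}},\ \Big(\frac{|S|}{m_1(S)}\Big)^{\frac\epsilon{1+2\epsilon}}T^{\frac{1+\epsilon}{1+2\epsilon}}\Big\}\Big),$$

*where the hidden factors are those for $r=1+\epsilon$. The lower bound holds even for independent arms. For $T\ge\alpha^{2+1/\epsilon}$, this is the first row of Table 1.*

**Corollary 2** *Fix $G,p,r,\sigma$ and let $\tau_0=1+q(2/p-1)$. As $T\to\infty$, the minimax regret is $T^{\tau/(1+\tau)}$ up to logarithmic factors, where*

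$$\tau=\begin{cases}\kappa-1,&G\text{ has diameter at most }2,\\\min\{\tau_0,q\},&G\text{ is connected with diameter at least }3,\ r\le2,\\\min\{\tau_0,2-\lambda\},&G\text{ is connected with diameter at least }3,\ r>2,\\\tau_0,&G\text{ is disconnected.}\end{cases}$$

*For $\epsilon<1$, connected graphs of diameter at least three have a smaller exponent than disconnected graphs if and only if $r>(1+\epsilon)/(1-\epsilon)$.*

**Corollary 3** *Let $r=\infty$, $\epsilon<1$ and $v=\sigma^{1+\epsilon}$. For $T\ge T_0(G,\epsilon,v)$, the minimax regret is given by the last three rows of Table 1, with*

$$\Gamma_\epsilon=\max\Big\{|S|\Big(\frac{\ell^2}{m_\ell(S)}\Big)^{\frac{1-\epsilon}2}:\ \ell\ge2,\ S\text{ is $\ell$-separated},\ |S|\ge2\Big\}.\tag{10}$$

## 4 EXAMPLES

We illustrate Corollary 3 with $v=1$ and large $T$. The rates below are analytical and omit logarithmic factors.

**Four Arms.** The 4-cycle, the path on four vertices and two disjoint edges all have independence number and clique covering number equal to two. For $\epsilon=0.3$, their exponents are $0.5$, about $0.574$ and about $0.606$. Under marginal moment bounds alone, all three have exponent about $0.769$.

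**Spiders.** Join $n$ paths of equal length at a common endpoint. For lengths one, two and three, $\alpha$ is of order $n$. Length one gives regret $\sqrt{nT}$. For length two, every set has load equal to its size when $\ell\ge2$, so $\Gamma_\epsilon\asymp n^{(1+\epsilon)/2}$. For length three, the leaves have $2$-load one, so $\Gamma_\epsilon\asymp n$.

**Random Graphs.** An Erdős–Rényi graph with fixed positive edge probability has diameter at most two with probability tending to one. On such graphs, shared heavy tails cost nothing.

## 5 CONCLUSION AND FUTURE WORK

We have determined the minimax regret of heavy-tailed graphical bandits, up to logarithmic factors, in terms of the graph, the horizon and the tails of the rewards and their differences. Three questions remain. We have not optimized the logarithmic factors. Our lower bound is a worst case over laws with a prescribed minimum gap, so it does not settle optimality for each individual law. Finally, our graphs are undirected, and directed feedback would need a different covering argument.

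---

# Supplementary Material

## A ELEMENTARY FACTS

The following facts are read from (2)–(5), using $\lambda\in(0,1]$ for $r>2$.

**(F1)** The cost $c_{\ell,m}$ is nondecreasing in $\ell$ and nonincreasing in $m$, while $mc_{\ell,m}$ is nondecreasing in $m$. Also $c_{2\ell,m}\le2^\kappa c_{\ell,m}$ and $\sup_\ell c_{\ell,m}=c^{\rm dir}$. For the last identity, note that $c^{\rm mix}_{\ell,m}\to\infty$ as $\ell\to\infty$, except when $p=2<r$, where it equals $c^{\rm dir}$.

**(F2)** For $t\ge1$, we have $\Psi(\Delta)\le\Psi(\Delta/t)\le t^{\kappa+2}\Psi(\Delta)$. Also $\Psi_1(\Delta)\ge\Delta^{1-\kappa}$, and hence $\mathfrak R\ge1$.

**(F3)** Put

$$g_{\rm dir}(\eta)=\frac{\sigma^2\eta^{1-2/p}}{\Delta},\qquad g_{\rm rel}(\eta)=\frac{\ell^2\eta^{1-2/r}}{m\Delta^2}.$$

Then $g_{\rm dir}$ is nonincreasing and $g_{\rm dir}(\Delta^q)=c^{\rm dir}$. If $r>2$, then $g_{\rm rel}$ is increasing and $g_{\rm rel}(1)=c^{\rm rel}_{\ell,m}$. In that case the two functions cross at a unique $\eta_*>0$, where both equal $c^{\rm mix}_{\ell,m}$.

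We also use the inequality of von Bahr and Esseen [1965]. For independent centered variables and $\beta\in[1,2]$,

$$\mathbb E\Big|\sum_jY_j\Big|^\beta\le2\sum_j\mathbb E|Y_j|^\beta.\tag{11}$$

## B PROOF OF THE UPPER BOUND

### B.1 PROOF OF PROPOSITION 1

By (11) and Markov's inequality, an average of $n$ samples errs by more than $\xi$ with probability at most $2w^\beta/(n^{\beta-1}\xi^\beta)\le1/4$. By Hoeffding's inequality, at least half of the blocks err with probability at most $e^{-k/8}$. ∎

### B.2 PROOF OF PROPOSITION 2

Let $Y$ be the reward of the pilot arm, with $\|Y-x\|_p\le\sigma$. Fix a level $\eta$.

By Markov's inequality and a union bound, a whole block lies within $\sigma(4/\eta)^{1/p}$ of $x$ with probability at least $3/4$. If $\eta<1/4$, choose $y$ with $\mathbb P(Y>y)\le2\eta\le\mathbb P(Y\ge y)$. The maximum of a block is below $y$ with probability at most $(1-2\eta)^{1/\eta}<1/4$. The symmetric statement holds for the minimum. Except with probability $3e^{-k/8}$, each of these three good events occurs in a majority of the blocks. Assume this at every level.

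(a) The interval before extension misses a fresh $Y$ with probability at most $4\eta$; this is trivial for $\eta\ge1/4$. By (1), $\mathbb P(|X_i-Y|>\eta^{-1/r})\le\eta$, which proves the first claim. Since $\eta^{-1/r}\le\sigma\eta^{-1/p}$, every interval of level at least $\eta$ lies within $5\sigma\eta^{-1/p}$ of $x$. This proves the second.

(b) Fix $x_1\in J_1$. Let $\eta'$ be the largest level in $[\eta,1]$ with $X_i\in J_{\eta'}$, and let $\eta'=\eta$ if there is none. The intervals are nested, so $|\phi_\eta(X_i)-x_1|\le|J_{\eta'}|$. A value $\eta'<1$ requires $X_i\notin J_{2\eta'}$, so every value $\eta'$ has probability at most $10\eta'$. The variance is therefore at most $W_\eta$. The bound on $W_\eta$ follows from (a) and $p\le2$.

(c) The map $\psi_\eta$ is $1$-Lipschitz and vanishes on $J_\eta$. Hence

$$|\psi_\eta(X_i)-\psi_\eta(X_j)|\le|X_i-X_j|\,\mathbb I\{X_i\notin J_\eta\text{ or }X_j\notin J_\eta\}.$$

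Hölder's inequality and (a) finish the proof. ∎

### B.3 THE PRICES OF TASKS AND COVERS

A completed phase has $1\le\Delta\xi^{-\kappa}\le\Pi\le T\Delta$. Hence every phase that starts has $\Delta\ge1/(2T)$. There are thus $O(\log(2T))$ phases, and $\log(2/\eta_0)\lesssim\log(2KT)$ in each.

**Lemma 1** *Suppose that the conclusions of Proposition 2 hold. A task of length $\ell$ with $m$ targets has price $\widetilde O(mc_{\ell,m})$. If its MoM estimates succeed, its errors are at most $2\xi$.*

*Proof.* We first check the bounds $(\beta,w)$. Plan 2 uses (1), and Plan 4 uses Proposition 2(c). Plan 3 uses

$$|\phi_{\eta_0}(x)-\phi_{\eta_0}(y)|^2\le|J_{\eta_0}|^{2-r}|x-y|^r.$$

Plans 1 and 3 omit $\psi_{\eta_0}$. By Proposition 2(c) with $\beta=1$, this causes a bias of at most $(10\eta_0)^{1/q}\le\xi$. Each plan therefore errs by at most $2\xi$.

By (11), a sweep sample has central $\beta$-norm at most $2w(2\ell)^{1/\beta}$. All plans have $w\ge\xi/2$, because $10\eta_0>\xi^q/2$ and $|J_\eta|\ge2$. Rounding therefore costs only a constant factor. A sweep uses $\ell$ pulls, so a relay has price $\lesssim k(\ell w/\xi)^{\beta/(\beta-1)}$. Similarly, sampling $\phi_\eta$ has price $\lesssim m\Delta kW_\eta/\xi^2=\widetilde O(mg_{\rm dir}(\eta))$.

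Since $\eta_0\asymp\xi^q$, Plans 1, 2 and 3 have prices $\widetilde O(mc^{\rm dir})$, $\widetilde O(mc^{\rm rel}_{\ell,m})$ and $\widetilde O(mc^{\rm mix}_{\ell,m})$ respectively. This settles the cases $r\le2$ and $\ell=\infty$.

For $r>2$, Plan 4 has price $\widetilde O(m[g_{\rm dir}(\eta)+g_{\rm rel}(\eta)])$. If $\eta_*\in[\Delta^q,1]$, a level within a factor two of $\eta_*$ gives $\widetilde O(mc^{\rm mix}_{\ell,m})$. Otherwise (F3) gives $c^{\rm mix}_{\ell,m}\ge\min\{c^{\rm dir},c^{\rm rel}_{\ell,m}\}$, so Plan 1 or Plan 2 suffices. ∎

**Lemma 2** *Let $\Phi=\Delta^\kappa\Psi_1(\Delta)$. Pulling each arm of $U$ once has price $O(\Phi\log^2(2K))$.*

*Proof.* Let $R$ be the set of uncovered active arms at some step, and put

$$d_1=\max_{a\in R}|N(a)\cap R|,\qquad d_2=\max_{a\in V}|N(a)\cap R|.$$

The next arm has price at most $\min\{\Delta/d_1,1/d_2\}$ per newly covered arm.

Sample each arm of $R$ independently with probability $1/(2d_1)$. Let $S$ consist of the sampled arms with no other sampled neighbor. Then $S$ is independent, and $\mathbb E|S|\ge|R|/(4d_1)\ge1/4$.

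A binomial variable is at least $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. With $t=3d_2/d_1+\log_2(8K^2)$, a union bound gives $\mathbb P(m_1(S)\ge t)\le1/(8K)$. This event contributes at most $1/8$ to $\mathbb E|S|$. Hence some outcome has $|S|\ge|R|/(8d_1)$ and $m_1(S)<t$. By (4) and $d_2\ge d_1$,

$$\Phi\gtrsim\frac{|R|}{\log(2K)}\min\Big\{\frac\Delta{d_1},\frac1{d_2}\Big\}.$$

Each newly covered arm thus costs $O(\Phi\log(2K)/|R|)$. Summing the harmonic series proves the lemma. ∎

### B.4 PROOF OF THEOREM 1

If the horizon interrupts a phase, we complete that phase with fictitious samples for the analysis. Each phase uses fresh samples, and its scheduled pulls come after its pilot. Propositions 1 and 2 therefore apply conditionally on the past. There are $O(K^3)$ MoM estimates per phase, so our choice of $k$ makes all pilots and estimates succeed with probability at least $1-1/T$. Failure contributes at most $1\le\mathfrak R(T,\Delta_{\min})$ to the regret. Assume success from now on.

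**Correctness.** By (7), each $\widehat\theta_i$ has error at most $5\xi+2\xi+2\Lambda\xi\le\Delta/4$. An optimal arm is therefore never removed, and every surviving arm has gap at most $\Delta$. All gaps are at most one initially. By induction, the active arms in a phase of resolution $\Delta$ have gaps at most $2\Delta$.

**Price of Steps 1 and 2.** The pilot has price $\lesssim k\Delta\xi^{-q}=\widetilde O(\Psi_1(\Delta))$.

Every $N(a)$ contains at most one arm of $S_1$, so $|S_1|\le|U|$. Also $|\rho(U)|\le|U|$. Both $S_1$ and $\rho(U)$ consist of active arms, so neither costs more than $U$. By Lemma 2, Step 2 has price $\widetilde O(\Psi_1(\Delta))$.

**Price of Steps 3 and 4.** If $|S_1|=1$, there are no tasks. Otherwise, two arms of $S_1$ and (F1) give $c_{2,1}\le2c_{2,2}\le\Psi_2(\Delta)$.

A group $F$ chosen from a remainder $R$ has $|F|=m_2(R)$. Hence $|R|\,c_{2,|F|}\le\Psi_2(\Delta)$, where the case $|R|=1$ is the preceding inequality. Summing over groups,

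$$\sum_F|F|\,c_{2,|F|}\le(1+\ln K)\,\Psi_2(\Delta).\tag{12}$$

By Lemma 1 and (F1), the hub task of $F$ has price $\widetilde O(|F|c_{2,|F|})$. If the leader of $F$ lies in $L_1\setminus L_2$, its path task has length at most $4$. That task has price $\widetilde O(c_{2,1})$, which is also $\widetilde O(|F|c_{2,|F|})$. Thus (12) controls all these tasks.

For $2\le h<\Lambda$, the path tasks from $L_h\setminus L_{h+1}$ have length at most $2^{h+1}$, and they exist only if $|L_h|\ge2$. The set $L_h$ is $2^h$-separated, so its $2^{h-1}$-load is one. Hence

$$|L_h|\,c_{2^{h+1},1}\le4^\kappa|L_h|\,c_{2^{h-1},1}\le4^\kappa\Psi_2(\Delta).$$

Finally, the arms of $L_\Lambda$ lie in distinct components. This set is $\ell$-separated with load one for every $\ell$. If $|L_\Lambda|\ge2$, then (F1) gives $|L_\Lambda|c^{\rm dir}\le\Psi_2(\Delta)$. Altogether, $\Pi=\widetilde O(\Psi(\Delta))$.

**Regret.** If $\Pi\le T\Delta$, the phase has regret at most $2\Pi$. Otherwise only active arms are pulled from the start of the phase onward, with regret at most $2T\Delta$. In either case the regret is at most $2\min\{T\Delta,\Pi\}$.

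A phase starts only if two arms are active, so $2\Delta\in[\Delta_{\min},1]$. By (F2), its regret is $\widetilde O(\mathfrak R(T,\Delta_{\min}))$. There are $O(\log(2T))$ phases, and a sole remaining arm is optimal. ∎

## C PROOF OF THE LOWER BOUND

### C.1 A TESTING LEMMA

For a law $P$ of $X$, let $P^a$ denote its marginal on $N(a)$.

**Lemma 3** *Let $o\in S\subseteq V$ with $|S|\ge2$. For each $u\in S$, let $P_u$ be a law under which all arms other than $u$ have gap at least $\Delta$. Suppose that the arms outside $S$ have gap at least $1/4$ under $P_o$, and that for some $\omega>0$,*

$$\sum_{u\in S\setminus\{o\}}\mathrm{KL}(P_o^a\|P_u^a)\le\begin{cases}\Delta/\omega,&a\in S,\\1/\omega,&a\notin S.\end{cases}$$

*Then every policy has regret $\gtrsim\min\{T\Delta,|S|\omega\}$ under some $P_u$.*

*Proof.* Let $n=\min\{T,\lceil|S|\omega/(48\Delta)\rceil\}$. We show that some $P_u$ gives regret at least $n\Delta/8$ in the first $n$ rounds. For $n=1$, this holds because the first pull does not depend on the law.

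For $n\ge2$, we have $n\Delta\le|S|\omega/24$. Suppose that the regret under $P_o$ is below $n\Delta/8$. In expectation, $o$ is then pulled at least $7n/8$ times, and arms outside $S$ are pulled at most $n\Delta/2$ times.

By the chain rule, the divergences from the history law under $P_o$ to those under the other $P_u$ sum to at most $3n\Delta/(2\omega)\le|S|/16$. One of them is therefore at most $1/8$. By Pinsker's inequality, the corresponding total variation distance is at most $1/4$. Under that $P_u$, arm $o$ is pulled at least $5n/8$ times in expectation, so the regret is at least $5n\Delta/8$. ∎

### C.2 HIDING A DRIFT ALONG A PATH

We need a sequence whose mean drifts, whose terms have bounded $r$-th moments, and whose consecutive pairs reveal little about the drift. For $r\le2$, we use sawtooth patterns that cancel the visible effect of the drift at every jump size except the largest and rarest one.

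**Lemma 4** *Let $L\ge1$ be an integer. Let $H\ge1$ be a power of two, with $H=1$ if $r>2$ and $H^{r-1}\le L$ if $r\le2$. Let $M\ge H$. There are laws $Q_\theta$, $\theta\in[0,1/2]$, of a sequence $Y_0=0,Y_1,\dots,Y_L$ with*

$$\|Y_j\|_r\lesssim1,\qquad\mathbb E_\theta Y_j=\frac{\theta j}{10L}.$$

*Moreover, let $Z$ be independent of $Y$, with density $f(z)=e^{-|z|/M}/(2M)$. Write $\mathrm{KL}[\cdot]$ for the divergence from the law of a statistic under $Q_0$ to its law under $Q_\theta$. Then, for $1\le j\le L$,*

$$\mathrm{KL}[Z+Y_L]\lesssim\frac{\theta^2}{M^2},\tag{13}$$

$$\mathrm{KL}[Z+Y_{j-1},Z+Y_j]\lesssim\frac{\theta^2\,\mathbb I\{j>1\}}{M^2}+\frac{\theta^2}{L^2H^{2-s}}.\tag{14}$$

*Proof.* Let $h$ range over the powers of two $1,2,4,\dots$. We define three random patterns through their increments $D_j=Y_j-Y_{j-1}$.

- A *step* has one increment equal to $1$, at a uniform position, and all others equal to $0$.
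- An *$h$-saw*, for $h<H$, repeats $(2h,-h,-h)$ from a uniform starting phase.
- An *$h$-zigzag*, for $h\le H$, repeats $(h,-h)$ from a uniform starting phase.

The law $Q_\theta$ is the following mixture:

| Pattern | Probability |
|---|---|
| $\pm$ step | $(1\pm\theta)/20$ |
| $\pm$ $h$-saw | $3(1\pm\theta)/(40Lh)$ |
| $h$-zigzag | $H^{1-s}/(20h)$ |

These probabilities sum to at most $(2+6+2)/20=1/2$. The zero sequence receives the remaining mass.

**Moments.** Saws and zigzags have mean zero, so the steps alone give the stated mean. An $h$-saw stays within $[-2h,2h]$, and an $h$-zigzag within $[-h,h]$. Thus $|Y_j|\le H\le M$, which settles the moment bound for $r>2$. For $r\le2$,

$$\mathbb E|Y_j|^r\lesssim1+(L^{-1}+H^{1-r})\sum_{h\le H}h^{r-1}\lesssim1.$$

**Cancellation.** Write $Q_\theta=Q_0+\theta\nu$. The signed measure $\nu$ changes sign under $Y\mapsto-Y$. In particular, its total mass and $\nu(D_j=0)$ are both zero.

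The event $\{D_j=h\}$ receives $\nu$-mass $1/(20Lh)$ from the positive step if $h=1$, and the same mass from the positive $(h/2)$-saw if $h>1$. For $h<H$, it also receives mass $-\frac23\cdot\frac3{40Lh}=-1/(20Lh)$ from the negative $h$-saw. Nothing else contributes. Hence

$$\nu(D_j=y)=0\quad(|y|<H),\qquad|\nu(D_j=\pm H)|=\frac1{20LH}.\tag{15}$$

The same accounting gives $|\nu|(D_j=\pm h)\lesssim1/(Lh)$. The contributing patterns all have $|Y_{j-1}|\le2h$.

**Divergences.** For $|x|\le M$,

$$f(z-x)\ge f(z)/e,\qquad|f(z-x)-f(z)|\le2|x|f(z)/M.\tag{16}$$

The pair in (14) is equivalent to $(D_j,Z+Y_{j-1})$. Its density is $\pi_\theta(y,z)=\mathbb E_\theta[\mathbb I\{D_j=y\}f(z-Y_{j-1})]$. By (16),

$$|\pi_\theta-\pi_0|(y,z)\le\theta f(z)\Big(|\nu(D_j=y)|+\frac2M\int_{\{D_j=y\}}|Y_{j-1}|\,d|\nu|\Big).$$

For $y=\pm h$, this is $\lesssim\theta f(z)/(LH)$, by (15) and $M\ge H$. For $y=0$, only steps contribute, so it is $\lesssim\theta f(z)\mathbb I\{j>1\}/M$.

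The zigzags give $\pi_\theta(\pm h,z)\gtrsim H^{1-s}f(z)/h$, and the zero sequence gives $\pi_\theta(0,z)\ge f(z)/2$. Bounding KL by the chi-square divergence,

$$\mathrm{KL}\le\sum_y\int\frac{(\pi_\theta-\pi_0)^2}{\pi_\theta}\,dz\lesssim\frac{\theta^2\mathbb I\{j>1\}}{M^2}+\frac{\theta^2H^{s-1}}{L^2H^2}\sum_{h\le H}h.$$

Since $\sum_{h\le H}h\le2H$, this proves (14).

For (13), the density of $Z+Y_L$ is at least $f/e$. Since $\nu$ has total mass zero, (16) bounds the difference of the two densities by $2\theta fM^{-1}\int|Y_L|\,d|\nu|$. The integral is $\lesssim1+L^{-1}\log_2H\lesssim1$. The chi-square bound again applies. ∎

### C.3 PROOF OF THEOREM 2

For each $\Delta\le\delta_r$, we construct laws with $\Delta_{\min}\ge\Delta$ that force regret $\gtrsim\min\{T\Delta,\Psi(\Delta)\}$. This suffices, since for $\Delta\in(\delta_r,1]$, (F2) gives

$$\min\{T\Delta,\Psi(\Delta)\}\le\delta_r^{-1}\min\{T\delta_r,\Psi(\delta_r)\}.$$

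Choose $\gamma\in(0,1/12]$, depending only on $r$, such that $\gamma\|Y_j\|_r\le1/8$ in Lemma 4. Set $\delta_r=\gamma/40$.

**The term $\Psi_1$.** Let $S$ attain the maximum in (4). If it is a singleton, replace it by any two arms. Fix $o\in S$. Put $\eta=(8\Delta)^q$ if $r\le2$, and $\eta=1$ otherwise.

The arms are independent, and arms outside $S$ always pay $-1/4$. An arm $i\in S$ pays $\pm\eta^{-1/r}/2$ with probabilities $\eta(1\pm\theta_i)/2$, and pays $0$ otherwise. Thus $\|X_i\|_r\le1/2$, which implies (1).

Let $\theta=4\Delta\eta^{-1/q}\le1/2$. Under $P_o$, set $\theta_o=\theta/2$ and all other $\theta_i=0$. Under $P_u$, also set $\theta_u=\theta$. Arm $o$ has mean $\Delta$, and the mean of $u$ changes from $0$ to $2\Delta$. One observation of $u$ has divergence

$$-\tfrac\eta2\ln(1-\theta^2)\le\eta\theta^2\le(8\Delta)^\kappa.$$

Lemma 3 applies with $\omega=(8\Delta)^{-\kappa}\min\{\Delta,1/m_1(S)\}$. In the replaced-singleton case, there is only one alternative, and it applies with $\omega=(8\Delta)^{-\kappa}\Delta$. In both cases the regret is $\gtrsim\min\{T\Delta,\Psi_1(\Delta)\}$.

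**The term $\Psi_2$: geometry.** Fix $\ell\ge2$, an $\ell$-separated set $S$ with $|S|\ge2$, and $o\in S$. Put $m=m_\ell(S)$ and $L=\lfloor(\ell+2)/4\rfloor\ge\ell/5$. For $u\in S$, define the height of an arm $x$ by

$$j_u(x)=\max\{0,\ L-\lfloor d(u,x)/2\rfloor\}.$$

The height is positive exactly on $B_u=B(u,2L-1)$. We use four properties.

1. The balls $B_u$ are disjoint, since $2L-1\le\ell/2$.
2. The height $j_u$ equals $L$ on $N(u)$.
3. On any $N(a)$, the distance to $u$ varies by at most two, so $j_u$ takes at most two consecutive values.
4. If $N(a)$ meets $B_u$, then $d(a,u)\le2L\le\ell$. Hence $N(a)$ meets at most $m$ balls.

**The laws.** Let $\eta_1=(40\Delta/\gamma)^q\le1$. For a level $\eta\in[\eta_1,1]$ to be chosen below, set

$$M=\sigma\eta^{1/r-1/p}\ge1,\qquad\theta=\frac{20\Delta}{\gamma\eta^{1/q}}\le\frac12.$$

Let $H\le M$ be admissible in Lemma 4. Take a Bernoulli variable $\zeta$ of mean $\eta$, a variable $Z$ as in that lemma, and sequences $Y^u$ for $u\in S$, all independent. Define

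$$X_x=b_x+\zeta\gamma\eta^{-1/r}\Big(Z+\sum_{u\in S}Y^u_{j_u(x)}\Big),\tag{17}$$

where $b_o=\Delta$, $b_x=0$ on $S\setminus\{o\}$, and $b_x=-1/4$ outside $S$. Under $P_o$, every sequence has law $Q_0$. Under $P_u$ with $u\ne o$, the sequence $Y^u$ has law $Q_\theta$ instead.

At most one summand in (17) is nonzero, and $Z$ cancels in differences. Therefore

$$\|X_x-X_y\|_r\le\tfrac12+\tfrac14\le1,\qquad\|X_x\|_p\le\tfrac14+\tfrac18+\sqrt2\gamma\sigma\le\tfrac\sigma2.$$

All these laws belong to $\mathcal P(p,r,\sigma)$. The mean of arm $x$ is $b_x$ under $P_o$, and $b_x+2\Delta j_u(x)/L$ under $P_u$. The gap conditions of Lemma 3 follow.

**Information per pull.** Revealing $\zeta$ can only increase a divergence, and the laws agree when $\zeta=0$. Put

$$I_{\rm dir}=\frac{\eta\theta^2}{M^2}\asymp\frac{\Delta^2\eta^{2/p-1}}{\sigma^2},\qquad I_{\rm rel}=\frac{\eta\theta^2}{L^2H^{2-s}}\asymp\frac{\Delta^2\eta^{2/r-1}}{\ell^2H^{2-s}}.$$

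Only balls meeting $N(a)$ contribute to $\sum_{u\neq o}\mathrm{KL}(P_o^a\|P_u^a)$. There are three cases.

- If $a\in S$, the observation is a function of $\zeta$ and $Z+Y^a_L$. By (13), the sum is $\lesssim I_{\rm dir}$.
- If $a\notin S$ and $N(a)$ lies inside one ball, property 3 and (14) show that the sum is $\lesssim I_{\rm dir}+I_{\rm rel}$.
- Otherwise, for each ball $B_u$ that $N(a)$ meets, the heights $j_u$ on $N(a)$ are $0$ and $1$. The observation is a function of $(Z,Z+Y_1^u)$, $\zeta$ and the other sequences. Those sequences are independent of this pair and have the same law under $P_o$ and $P_u$. By (14) with $j=1$ and property 4, the sum is $\lesssim mI_{\rm rel}$.

Since $\Delta\le1$, Lemma 3 applies with

$$\omega\asymp\min\Big\{\frac\Delta{I_{\rm dir}},\frac1{mI_{\rm rel}}\Big\}\asymp\min\big\{g_{\rm dir}(\eta),\ H^{2-s}g_{\rm rel}(\eta)\big\}.\tag{18}$$

**Choice of parameters for $r>2$.** Take $H=1$, and let $\eta$ be the point of $[\eta_1,1]$ nearest to $\eta_*$. By (F3), the minimum in (18) equals $c^{\rm mix}_{\ell,m}$ if $\eta_*\in[\eta_1,1]$. It equals $c^{\rm rel}_{\ell,m}$ if $\eta_*>1$, and $g_{\rm dir}(\eta_1)\asymp c^{\rm dir}$ if $\eta_*<\eta_1$.

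**Choice of parameters for $r\le2$.** Take $\eta=\eta_1$, and let $H$ be the largest power of two not exceeding $\min\{M,L^{1/(r-1)}\}$. Then

$$g_{\rm dir}(\eta_1)\asymp c^{\rm dir},\qquad g_{\rm rel}(\eta_1)\asymp\frac{\ell^2}{m\Delta^q},\qquad M\asymp\sigma\Delta^{q/r-q/p}.$$

Using $2+(2-r)/(r-1)=q$ and $q-q(2-r)/r=2$, we obtain

$$H^{2-r}g_{\rm rel}(\eta_1)\asymp\min\Big\{\frac{\ell^2(\sigma\Delta^{-q/p})^{2-r}}{m\Delta^2},\ \frac{\ell^q}{m\Delta^q}\Big\}=\min\{c^{\rm mix}_{\ell,m},c^{\rm rel}_{\ell,m}\}.$$

Thus $\omega\gtrsim c_{\ell,m}$ for every $r$, and Lemma 3 gives regret $\gtrsim\min\{T\Delta,|S|c_{\ell,m}\}$. Choosing $(\ell,S)$ within a factor two of the supremum in (5) completes the proof. ∎

## D PROOFS OF THE COROLLARIES

We use the identity

$$\sup_{0<\Delta\le1}\min\{T\Delta,b\Delta^{-\tau}\}=\min\{T,\ b^{1/(1+\tau)}T^{\tau/(1+\tau)}\}\qquad(b,\tau>0).\tag{19}$$

If several decreasing powers appear in the minimum, the value is the smallest of the corresponding right-hand sides.

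**Corollary 1.** Rescale so that $v=2^{-p}$. The class is then contained in $\mathcal P(p,p,1)$, where $\kappa=q$ and $c^{\rm dir}=\Delta^{1-q}$. Every $2$-separated set is independent and has $1$-load one, so $\Psi_2\le\Psi_1$. Theorem 1 gives the upper bound. The laws used for $\Psi_1$ in Section C.3 have independent arms and $\|X_i\|_p\le1/2$, which gives the lower bound. Now apply (19) to each $S$ in (4). If $T\ge\alpha^{q+1}$, the middle term is the smallest for every $S$. ∎

**Corollary 2.** Here constants may depend on all fixed parameters. As $\Delta\to0$, $\Psi_1$ has order $\Delta^{1-\kappa}$, and each cost in (2) and (3) is at least of this order. If the diameter is at most two, then $\Psi_2=0$. If $G$ is disconnected, (F1) gives $2c^{\rm dir}\le\Psi_2\le Kc^{\rm dir}$.

Otherwise (5) ranges over a finite nonempty set, so $\Psi_2$ has the smallest order among the three costs. For $r>2$, their exponents are $\tau_0$, $2$ and $2-\lambda$. For $r\le2$, they are $\tau_0$, $q$ and $2+q(2-r)/p\ge q$. Identity (19) gives the rates.

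Finally, let $p<2$. The inequalities $q<\tau_0$ for $r\le2$ and $2-\lambda<\tau_0$ for $r>2$ both reduce to $2/p>1+1/r$. This is the stated threshold. ∎

**Corollary 3.** Here $q=1$, $\kappa=2$ and $\lambda=p/2$. Hence

$$c^{\rm dir}=\sigma^2\Delta^{-2/p},\qquad c^{\rm mix}_{\ell,m}=v(\ell^2/m)^{1-p/2}\Delta^{p/2-2}.$$

Also $\Psi_1=\alpha/\Delta$ for $\Delta\le1/\alpha$, which settles diameter at most two.

Since $1<2-p/2<2/p<2$, every other connected graph has $\Psi=v\Gamma_\epsilon\Delta^{p/2-2}$ for small $\Delta$.

With $n\ge2$ components, the terms of (5) with $\ell\ge K$ have supremum $nc^{\rm dir}$. The finitely many other terms, and $\Psi_1$, have smaller order. Hence $\Psi=n\sigma^2\Delta^{-2/p}$ for small $\Delta$.

In each case $\Psi$ is nonincreasing, and its crossing point with $T\Delta$ tends to zero as $T\to\infty$. Identity (19) therefore gives the rates in Table 1. ∎
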